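# Periodic long steps in the relaxation method for the feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Gutiérrez and Todorov proved that the relaxation method converges on linear semi-infinite systems with full-dimensional feasible set when its parameter varies in $[\nu,2]$, where $0<\nu<2$. Each step uses an inequality whose normalized violation is at least $1/M$ times the largest one. We determine how far a periodic sequence of parameters can exceed 2, if convergence is required in every dimension and for every such choice of inequalities. For period $p\ge2$ and parameters not smaller than $\nu$, the largest possible excess is
$$(1+p/M)^{(2-\nu)/(4M)}-1,$$
up to factors depending only on $\nu$. For period two we find the exact region of convergence. The negative results rest on a construction of runs that cycle forever outside a full-dimensional simplex.

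## 1 Introduction

Consider a consistent linear semi-infinite system
$$\sigma=\{a_t'x\ge b_t,\ t\in T\} \tag{1}$$
in $\mathbb R^n$, with an arbitrary index set $T$ and feasible set $F$. We normalize $\|a_t\|=1$, which does not affect the method studied here. The residual
$$\mu(x)=\max\Big\{0,\ \sup_{t\in T}(b_t-a_t'x)\Big\}$$
is convex and 1-Lipschitz, and it vanishes exactly on $F$.

The relaxation method of Agmon [1] and of Motzkin and Schoenberg [9] selects a violated inequality and moves along its normal by $\lambda$ times the violation. In a semi-infinite system a most violated inequality may not exist. The extended method of [5] therefore accepts a violation that is within a fixed factor $M$ of the residual.

In [6], González-Gutiérrez and Todorov allow a new parameter $\lambda_r\in[\nu,2]$ at each iteration. They prove convergence when $\operatorname{int}F\ne\emptyset$, and linear convergence when the parameters also stay away from 2. We ask how far this freedom extends. A step with $\lambda_r>2$ can increase the distance to a feasible point, but with variable parameters the other steps may compensate.

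Long steps have been studied in neighbouring settings. Grimmer [8] uses periodic long steps in gradient descent for smooth functions. Cegielski, Reich and Zalas [3] treat products of two relaxed cutters whose parameters have product less than 4, with a further relaxation of the product. Combettes and Madariaga [4] admit random parameters beyond 2 under a sign condition on the expectation of $\lambda(2-\lambda)$. These results do not cover a prescribed sequence of parameters in the relaxation method, where the largest violations may occur precisely at the long steps.

Let $\Lambda^*(p,\nu,M)$ be the supremum of $\max_r\lambda_r$ over the $p$-periodic sequences with $\lambda_r\ge\nu$ for which convergence holds on all full-dimensional systems, in all dimensions, and for all accepted choices of inequalities. Our main result is that, for all $p\ge2$, $0<\nu<2$ and $M\ge1$,
$$\frac{\nu(2-\nu)}{30}\ \le\ \frac{\Lambda^*(p,\nu,M)-2}{(1+p/M)^{(2-\nu)/(4M)}-1}\ \le\ \frac{900}{\nu(2-\nu)}. \tag{2}$$
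Thus arbitrarily large parameters are possible if the period is long enough, and the tolerance $M$ appears in the exponent. The lower estimate uses one long step per period. The upper estimate covers every periodic sequence bounded below by $\nu$. For $p=2$ we obtain an exact criterion: for example, with $M=1$ the sequence $1,\Lambda,1,\Lambda,\dots$ guarantees convergence if and only if $\Lambda\le9/4$.

The closest work in technique is that of Zamani and Glineur. The moving reference point in Lemma 4 comes from their analysis of last iterates [10]. In [11] they show that the last iterate of Polyak's subgradient method has worst-case error of order $N^{-1/4}$, which corresponds to the exponent in (2) for $\nu=M=1$. For (2) we need an example that works for arbitrary variable parameters and inexact choices. We also need to turn one bad finite stretch into a nonconvergent run in finite dimension. Cycles are a known way of disproving convergence of first-order methods; see [7].

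Section 2 describes the algorithm and proves convergence with long steps. Section 3 constructs cycles, and Section 4 uses them to complete the proof of (2). Section 5 treats period two.

## 2 The algorithm and its convergence with long steps

A *schedule* is a sequence $(\lambda_r)_{r\ge0}$ of positive numbers.

**Algorithm 1** *Relaxation method with tolerance $M\ge1$ and schedule $(\lambda_r)$:*

1. *Take $x^0\in\mathbb R^n$ and put $r=0$.*
2. *Let $\mu_r=\mu(x^r)$. If $\mu_r=0$, stop.*
3. *Select $t_r\in T$ such that*
$$\varepsilon_r:=b_{t_r}-a_{t_r}'x^r\ge\mu_r/M. \tag{3}$$
4. *Put $x^{r+1}=x^r+\lambda_r\varepsilon_ra_{t_r}$, increase $r$ by one and return to Step 2.*

Any sequence generated in this way is called a *run*.

**Remark 2** *In [6], $M>2$ and $t_r$ is found by an inner approximation loop that guarantees (3). The proofs there use only this guarantee, so we take it as the definition. Our positive results apply to that loop in particular. Our negative results refer to the class of all selections satisfying (3). The case $M=1$ is the classical choice of a most violated inequality, when one exists.*

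**Definition 3** *A schedule is $M$-admissible if, for every $n$ and every system (1) with $\operatorname{int}F\neq\emptyset$, every infinite run converges to a point of $F$.*

We call $E_r=\lambda_r(2-\lambda_r)\varepsilon_r^2$ the *decrement* of step $r$. Note that $E_r\le\varepsilon_r^2$. For every $z\in\mathbb R^n$,
$$\|x^{r+1}-z\|^2=\|x^r-z\|^2-E_r+2\lambda_r\varepsilon_r(b_{t_r}-a_{t_r}'z). \tag{4}$$

Throughout, $0<\nu<2$ and
$$c=\nu(2-\nu),\qquad \tau=\frac{2-\nu}{2M}\in(0,1),\qquad \Phi(y)=(1+y/M)^\tau-1.$$
The function $\Phi$ is increasing and concave, with $\Phi(0)=0$. Hence $\Phi(y_1)\le2\Phi(y_2)$ whenever $0\le y_1\le2y_2$.

We first show that a large residual must be preceded by large decrements. For $s>0$ put
$$P_s(x)=\min_z\big\{\|x-z\|^2+s\mu(z)^2\big\}.$$
Then
$$\frac{s}{1+s}\,\mu(x)^2\le P_s(x)\le s\,\mu(x)^2. \tag{5}$$
The first inequality follows from $\mu(x)\le\|x-z\|+\mu(z)$ and the Cauchy–Schwarz inequality. The second follows by taking $z=x$. Let $\Delta=4\nu/(2-\nu)$.

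**Lemma 4** *Suppose that $\lambda_r=\nu$. Let $\gamma>0$, $\bar s\ge2$, $s=\bar s+\Delta\gamma/(1+\gamma)$ and $\theta=\nu/(Ms)$. Then*
$$\gamma P_{\bar s}(x^{r+1})\le\gamma(1-\theta)^2P_s(x^r)+E_r.$$

**Proof.** We have $0<\theta<1$. Let $z$ attain $P_s(x^r)$, and put $\bar z=(1-\theta)z+\theta x^r$. By convexity and (3),
$$\mu(\bar z)\le\phi:=(1-\theta)\mu(z)+\nu\varepsilon_r/s.$$
Applying (4) at $\bar z$ gives
$$P_{\bar s}(x^{r+1})\le(1-\theta)^2\|x^r-z\|^2-E_r+2\nu\varepsilon_r\phi+\bar s\phi^2.$$
Moreover, $s(1-\theta)^2\mu(z)^2=s(\phi-\nu\varepsilon_r/s)^2\ge s\phi^2-2\nu\varepsilon_r\phi$. Therefore
$$P_{\bar s}(x^{r+1})-(1-\theta)^2P_s(x^r)\le-E_r+4\nu\varepsilon_r\phi-(s-\bar s)\phi^2\le-E_r+\frac{4\nu^2\varepsilon_r^2}{s-\bar s}.$$
The last expression equals $E_r/\gamma$. ■

**Lemma 5** *If $N\ge1$ and $\lambda_0=\dots=\lambda_{N-1}=\nu$, then every run with at least $N$ steps satisfies*
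$$D:=\sum_{r<N}E_r\ge\frac{c}{12}\,\Phi(N)\,\mu_N^2.$$

**Proof.** Starting from $s_N=2$ and $\gamma_N=\Phi(N)$, define backwards
$$s_r=s_{r+1}+\frac{\Delta\gamma_{r+1}}{1+\gamma_{r+1}},\qquad\theta_r=\frac{\nu}{Ms_r}=\frac{\tau\Delta}{2s_r},\qquad\gamma_r=(1-\theta_r)^2\gamma_{r+1}.$$
By Lemma 4 and (5), for every $k<N$,
$$\tfrac23\Phi(N)\mu_N^2\le\gamma_ks_k\mu_k^2+D. \tag{6}$$

To estimate $\gamma_ks_k$, put $\hat s_r=s_r+2\Delta$. Since $\hat s_{r+1}\ge s_r+\Delta$,
$$(1-\theta_r/2)\,\hat s_{r+1}\ge s_r+\Delta-\tau\Delta/4-\theta_r\Delta/2\ge s_r.$$
Using also $1-\tau y\le(1+y)^{-\tau}$ for $y\ge0$, we get
$$\frac{1+\gamma_r}{1+\gamma_{r+1}}=1-\tau\Big(1-\frac{\theta_r}2\Big)\frac{s_r-s_{r+1}}{s_r}\le1-\tau\,\frac{\hat s_r-\hat s_{r+1}}{\hat s_{r+1}}\le\Big(\frac{\hat s_{r+1}}{\hat s_r}\Big)^\tau.$$
Thus $1+\gamma_k\le\big((1+N/M)\hat s_N/\hat s_k\big)^\tau$. Since $y^\tau\le1+\tau(y-1)$ and $\hat s_k\ge\hat s_N$, it follows that
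$$\gamma_ks_k\le\gamma_k\hat s_k\le\tau\hat s_NN/M.$$

Choose $k<N$ with $E_k\le D/N$. Then $\mu_k^2\le M^2D/(cN)$, and (6) yields
$$\tfrac23\Phi(N)\mu_N^2\le\Big(1+\frac{1+\Delta}{\nu}\Big)D=\frac{2+5\nu-\nu^2}{c}\,D\le\frac8c\,D.\qquad■$$

**Theorem 6** *Let $p\ge2$, $\Lambda\ge2$ and $\Lambda(\Lambda-2)\le c\,\Phi(p)/30$. Let $\lambda_r=\Lambda$ when $r\equiv p-1\pmod p$, and $\lambda_r=\nu$ otherwise. On any consistent system, every infinite run converges to some $\bar x\in F$. If $F$ contains a closed ball of centre $z_0$ and radius $\delta>0$, then*
$$\|x^r-\bar x\|\le2\,\vartheta^{\lfloor r/p\rfloor}d(x^0,F),\qquad\vartheta^2=1-\frac{c\,\delta^2}{5M^2\|x^0-z_0\|^2}.$$

**Proof.** Let $D_k=E_{kp}+\dots+E_{kp+p-2}$. By Lemma 5 and $\Phi(p)\le2\Phi(p-1)$, the long step that follows has decrement at least $-\frac45D_k$. Hence (4) gives
$$\|x^{(k+1)p}-z\|^2\le\|x^{kp}-z\|^2-D_k/5\qquad\text{for all }z\in F. \tag{7}$$
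So $D_k\to0$. By (3) at the short steps and Lemma 5 at the long ones, $\mu_r\to0$. The bounded sequence $(x^{kp})$ therefore has a cluster point $\bar x\in F$, and by (7) it converges to $\bar x$. Short steps do not increase the distance to $\bar x$, so
$$\|x^r-\bar x\|\le\|x^{kp}-\bar x\|\qquad\text{for }kp\le r<(k+1)p.$$
This proves convergence.

If $F$ contains the stated ball, then $b_t-a_t'z_0\le-\delta$ for all $t$. For any $x$, the point $(\delta x+\mu(x)z_0)/(\delta+\mu(x))$ is then feasible, so $d(x,F)\le\mu(x)\|x-z_0\|/\delta$. We also have $D_k\ge c\mu_{kp}^2/M^2$ and $\|x^{kp}-z_0\|\le\|x^0-z_0\|$.

Take $z$ in (7) to be the point of $F$ nearest to $x^{kp}$. We obtain $d(x^{(k+1)p},F)\le\vartheta\,d(x^{kp},F)$. For the same $z$, (7) implies $\|\bar x-z\|\le\|x^{kp}-z\|$, whence $\|x^{kp}-\bar x\|\le2d(x^{kp},F)$. ■

## 3 Cycles of the algorithm

Fix $M\ge1$ and a $p$-periodic schedule. An *excursion* is an initial part $x^0,\dots,x^L$ of a run such that $L$ is a positive multiple of $p$ and
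$$\max\{\mu_0,\mu_L\}\le M\min_{r<L}\varepsilon_r.$$
Its endpoints may be far apart. The next lemma shows that it can nevertheless be made into a cycle in a larger space.

**Lemma 7** *Suppose that some excursion has total decrement $\mathcal E=\sum_{r<L}E_r<0$. Then there is a finite system whose feasible set is a full-dimensional simplex and which has a periodic run of infeasible points. In particular, the schedule is not $M$-admissible.*

**Proof.** Let $k\ge4$ be even, and put $K=kL$. For a closed polygon $y=(y^i)$, with indices modulo $K$, define
$$\epsilon_i(y)=\frac{\|y^{i+1}-y^i\|}{\lambda_i},\qquad S_{ij}(y)=\frac{(y^{j+1}-y^j)'(y^i-y^j)}{\lambda_j}-\epsilon_j(y)^2+M\epsilon_i(y)\epsilon_j(y).$$
The condition $S_{ij}\ge0$ will say that the inequality used at vertex $j$ is violated by at most $M\epsilon_i$ at vertex $i$.

*Step 1: an approximate cycle.* Translate so that $x^0=0$, and write $x^L=\|x^L\|e$ with $\|e\|=1$. Take unit vectors $f_0,\dots,f_{k-1}$ with pairwise inner products $-1/(k-1)$; their sum is zero.

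Choose linear isometries $J_0,\dots,J_{k-1}$ of $\mathbb R^n$ into a common Euclidean space, such that $J_le=f_l$ and the subspaces $J_l(e^\perp)$ are orthogonal to each other and to $f_0,\dots,f_{k-1}$. Put
$$o_l=\|x^L\|(f_0+\dots+f_{l-1}),\qquad y^{lL+r}=o_l+J_lx^r\quad(0\le l<k,\ 0\le r\le L).$$
This defines a closed polygon with $\epsilon_{lL+r}(y)=\varepsilon_r$ for $r<L$.

Let $j=lL+r$ and $i=\bar lL+\bar r$, with $0\le r,\bar r<L$, and put $\xi=J_l^*(y^i-o_l)$. Then
$$S_{ij}(y)=\varepsilon_r\big[M\varepsilon_{\bar r}-(b_{t_r}-a_{t_r}'\xi)\big]\ge\varepsilon_r\big[M\varepsilon_{\bar r}-\mu(\xi)\big].$$
If $\bar l=l$, then $\xi=x^{\bar r}$, and this is nonnegative by (3). Otherwise $\bar l\equiv l+h\pmod k$ with $1\le h\le k-1$, and
$$\xi=\Big(1-\frac{h-1}{k-1}\Big)x^L-\frac{e'x^{\bar r}}{k-1}\,e.$$
The first term lies on the segment $[x^0,x^L]$. As $\mu$ is convex and 1-Lipschitz, the definition of an excursion gives $\mu(\xi)\le M\varepsilon_{\bar r}+\|x^{\bar r}\|/(k-1)$. In all cases,
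$$S_{ij}(y)\ge-C/(k-1),$$
where $C$ does not depend on $k$.

*Step 2: a cycle with uniform slack.* Let $\eta^2=\frac12\min_r\lambda_r^2$. The number $K/2$ is a multiple of $p$. Consider a box in $\mathbb R^{K/2}$, possibly degenerate, with side lengths $(\lambda_i^2-2\eta^2)^{1/2}$, $0\le i<K/2$. Starting at a vertex, switch each coordinate in order to its other extreme value, and then switch them back in the same order.

This gives a closed polygon $(v^i)$ along edges of the box, so $(v^{j+1}-v^j)'(v^i-v^j)\ge0$ for all $i,j$. Put $w^i=(v^i,\eta e_i)$, where $e_0,\dots,e_{K-1}$ are orthonormal. The points $w^i$ are affinely independent and $\epsilon_i(w)=1$. Since $(e_{j+1}-e_j)'(e_i-e_j)\ge1$ for $i\ne j$,
$$S_{ij}(w)\ge\eta^2/\max_r\lambda_r\qquad(i\ne j).$$

*Step 3: their orthogonal sum.* Fix $\delta>0$ with $\mathcal E+\delta^2L<0$. Put $z^i=(y^i,\delta w^i)$ and $\epsilon_i=\epsilon_i(z)$. Then $\epsilon_i^2=\epsilon_i(y)^2+\delta^2$, and the Cauchy–Schwarz inequality gives $\epsilon_i\epsilon_j\ge\epsilon_i(y)\epsilon_j(y)+\delta^2$. Hence, for $k$ large enough,
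$$S_{ij}(z)\ge S_{ij}(y)+\delta^2S_{ij}(w)>0\qquad(i\ne j).$$
Moreover,
$$\sum_{j<K}\lambda_j(2-\lambda_j)\epsilon_j^2\le k(\mathcal E+\delta^2L)<0. \tag{8}$$

*Step 4: the system.* The points $z^i$ are affinely independent. Identify their affine hull isometrically with $\mathbb R^{K-1}$, and define
$$h_j=\lambda_j\epsilon_j,\qquad a_j=(z^{j+1}-z^j)/h_j,\qquad b_j=a_j'z^j+\epsilon_j.$$
At $z^i$, inequality $i$ has violation $\epsilon_i>0$, and inequality $j\ne i$ has violation $M\epsilon_i-S_{ij}(z)/\epsilon_j<M\epsilon_i$. Thus $(z^i)$ is a periodic run.

Since the polygon is closed, $\sum_jh_ja_j=0$ and $\sum_j(z^{j+1}-z^j)'z^j=-\frac12\sum_jh_j^2$. By (8),
$$\sum_jh_jb_j=\tfrac12\sum_j\lambda_j(2-\lambda_j)\epsilon_j^2<0.$$
The vectors $a_j$ span $\mathbb R^{K-1}$. Therefore $x\mapsto(a_j'x-b_j)_j$ is an affine bijection onto the hyperplane
$$\Big\{\xi\in\mathbb R^K:\ \sum_jh_j\xi_j=-\sum_jh_jb_j\Big\}.$$
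The coefficients $h_j$ and the right-hand side are positive, so this hyperplane meets the nonnegative orthant in a simplex of dimension $K-1$. Its preimage is the feasible set. ■

For $M=1$, the inequality selected along this cycle is always the unique most violated one.

**Corollary 8** *The conclusion of Lemma 7 holds if, for some $j<p$,*
$$M^2\lambda_j(\lambda_j-2)>\sum_{r<p,\ r\ne j}\lambda_r(2-\lambda_r).$$

**Proof.** Take the inequalities $x_r\ge0$, $0\le r<p$, in $\mathbb R^p$. Start with coordinate $j$ equal to $-M$ and all the others equal to $-1$. Select inequality $r$ at step $r$. The residual never exceeds $M$, and every $\varepsilon_r$ is at least 1. This is an excursion, and by hypothesis its total decrement is negative. ■

## 4 Upper bound on the relaxation parameters

We now construct a run whose residual grows up to a prescribed iteration. In the proof, the auxiliary vector $w_r$ records the component that later normals share, and the weights $q_r$ keep the selected violation just large enough for (3).

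**Lemma 9** *Let $N\ge1$ and $\lambda_r\ge\nu$ for all $r<N$. There are linearly independent unit vectors $g_0,\dots,g_{N-1},g_*$ such that the system*
$$\big\{g'x\le\beta:\ g\in\{g_0,\dots,g_{N-1},g_*\},\ \beta\ge0\big\} \tag{9}$$
*has a run beginning with points $x^0,\dots,x^N$ that satisfy:*

(i) *$0<\mu_0\le\dots\le\mu_N=g_*'x^N=1$, and $\varepsilon_r=\mu_r/M$ for $r<N$;*

(ii) *$\mu_r^2\le\frac{15}{\nu}\big(1+\frac{N-r}{M}\big)^{\tau-1}$ for $r\le N$, and $\|x^0\|^2\le30(1+N)^\tau$;*

(iii) *some unit vector $e$ is orthogonal to $x^N,g_0,\dots,g_{N-1}$ and has $e'g_*=\sqrt{19/20}$.*

**Proof.** Put
$$\omega_r=\frac{\lambda_r}{2M-2+\lambda_r}\in\Big[\frac{\nu}{2M},1\Big].$$
Starting from $u_N=1/20$ and $m_N=1$, define positive numbers $u_r,m_r$ backwards by
$$u_{r+1}=u_r+4\omega_ru_r^2(1+10u_r),\qquad m_{r+1}=(1+\lambda_ru_r/M)\,m_r. \tag{10}$$
The first equation has a unique positive solution $u_r$. Both sequences increase with $r$. Put also
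$$q_r=\frac{M-1}{M-1+\lambda_r(1+u_r)}\in[0,1).$$

*The vectors.* For $0\le r\le N$ we construct $g_r,w_r$ with
$$\|g_r\|=1,\qquad\|w_r\|^2=u_r,\qquad w_r'g_r=-u_r. \tag{11}$$
Take any such pair $g_0,w_0$ in $\mathbb R^2$. Given $g_r,w_r$, drop the index $r$ from $q,u,\omega$, and write $\zeta=u_{r+1}-u_r$. Add two new orthonormal directions $e_r,f_r$ to the space, and set
$$g_{r+1}=qg_r+(1-q)w_r-\rho e_r,\qquad w_{r+1}=w_r+\kappa e_r+\sqrt{\zeta-\kappa^2}\,f_r,$$
where $\rho>0$ and $\kappa$ are given by
$$\rho^2=(1-q)\big[1+q+(3q-1)u\big]\ge(1-q^2)(1-u),\qquad\rho\kappa=\zeta+2(1-q)u.$$
Direct expansion gives (11) for $r+1$, provided that $\kappa^2\le\zeta$.

To check this condition, let $\bar\omega=(1-q)/(1+q)$. The formula for $q$ gives $\omega\le\bar\omega\le(1+u)\omega$, and (10) gives $\zeta\le6\bar\omega u^2$. Hence
$$\kappa^2\le\frac{(\zeta+2\bar\omega u)^2}{\bar\omega(1-u)}\le4\omega u^2\,\frac{(1+u)(1+3u)^2}{1-u}\le4\omega u^2(1+10u)=\zeta.$$
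The last inequality amounts to $25u+9u^2\le2$, which holds for $u\le1/20$.

Finally, add one more direction $e$ and put $g_*=w_N+\sqrt{19/20}\,e$. Each of $g_1,\dots,g_{N-1},g_*$ has a nonzero component orthogonal to its predecessors. So the normals in (9) are linearly independent.

*The run.* Let $x^0$ be the point in the span of $g_0,w_0$ with $g_0'x^0=w_0'x^0=m_0$. All the vectors $g_j,w_j,g_*$ then have inner product $m_0$ with $x^0$. Put
$$h_r=\lambda_rm_r/M,\qquad x^{r+1}=x^r-h_rg_r\qquad(r<N).$$
By (10), $m_{r+1}=m_r+h_ru_r$.

For $j\ge r$ we have $w_j'g_r=-u_r$, and therefore
$$g_{j+1}'g_r=q_j\,g_j'g_r-(1-q_j)u_r.$$
By induction, $g_j'g_r\ge-u_r$ for $j\ge r$. By symmetry and the monotonicity of $(u_r)$, this also holds for $j<r$. Moreover, $g_*'g_r=-u_r$. It follows that $g_j'x^r\le m_r=g_*'x^r$ for all $j$ and $r$, so $\mu_r=m_r$. In the same way, $w_r'x^{r+1}=m_{r+1}$.

Let $y_r=m_r-g_r'x^r$. Then $y_0=0$. Since $x^{r+1}$ is orthogonal to $e_r$,
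$$y_{r+1}=q_r\big(y_r+h_r(1+u_r)\big).$$
If $y_r\le(M-1)m_r/M$, the choice of $q_r$ gives $y_{r+1}\le(M-1)m_r/M\le(M-1)m_{r+1}/M$. Thus $\beta_r=g_r'x^r-m_r/M$ is nonnegative for every $r$.

For $r<N$, the inequality $g_r'x\le\beta_r$ belongs to (9), and its violation at $x^r$ is exactly $\mu_r/M$. Selecting it produces $x^{r+1}$. This proves (i), and (iii) holds by construction.

*The estimates.* Let $s_r=10+1/u_r$, so that $s_N=30$. From (10),
$$\frac{s_r}{s_{r+1}}=\frac{1+4\omega_ru_r+40\omega_ru_r^2}{1+40\omega_ru_r^2}\le1+4\omega_ru_r$$
and
$$s_r-s_{r+1}=\frac{4\omega_r(1+10u_r)}{1+4\omega_ru_r(1+10u_r)}\in[4\omega_r,6\omega_r]. \tag{12}$$
Since $\lambda_r\ge\nu$, we have $\lambda_r/M=\omega_r(2M-2+\lambda_r)/M\ge2(1-\tau)\omega_r$. Therefore
$$(m_{r+1}/m_r)^2\ge1+4(1-\tau)\omega_ru_r\ge(s_r/s_{r+1})^{1-\tau},$$
which gives $m_r^2\le(s_r/30)^{\tau-1}$. By (12),
$$\frac\nu{15}\Big(1+\frac{N-r}M\Big)\le\frac{s_r}{30}\le1+N.$$
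The first part of (ii) follows. For the second, inverting the Gram matrix of $g_0,w_0$ gives
$$\|x^0\|^2=\frac{1+3u_0}{u_0(1-u_0)}\,m_0^2\le s_0m_0^2\le30(s_0/30)^\tau.\qquad■$$

**Theorem 10** *Let $(\lambda_r)$ be a $p$-periodic $M$-admissible schedule with $\lambda_r\ge\nu$ for all $r$. Then $\Lambda=\max_r\lambda_r$ satisfies*
$$\Lambda(\Lambda-2)\le\frac{900}{c}\,\Phi(p).$$

**Proof.** Put $G=\Lambda(\Lambda-2)$; we may assume $G>0$. If $p\le M$, Corollary 8 gives $G\le p/M^2$, while
$$\Phi(p)\ge\tau\ln(1+p/M)\ge\frac{(2-\nu)p}{4M^2}.$$
So $G\le8\Phi(p)/c$ in this case.

Suppose now that $p>M$. Choose $N$ with $p\le N<2p$ and $\lambda_N=\Lambda$, and apply Lemma 9. The feasible set of (9) contains the origin. It has interior points because the normals are linearly independent. We extend the run to an excursion.

*The long step.* At step $N$ select $g_*'x\le0$. Then $\varepsilon_N=1$ and $E_N=-G$. Write
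$$A=\sum_{r<N}E_r\ \le\ B=\frac1{M^2}\sum_{r<N}\mu_r^2.$$
By (4) with $z=0$, we have $\|x^{N+1}\|^2\le\|x^0\|^2-A+G$.

*The return.* At each later step select a normal $g$ with $g'x^r=\mu_r$, together with $\beta=(1-1/M)\mu_r$. Then $\varepsilon_r=\mu_r/M$, and
$$\|x^r\|^2-\|x^{r+1}\|^2=\lambda_r(2M-\lambda_r)\varepsilon_r^2\ge ME_r.$$
By admissibility this run stops or converges to a feasible point. So there is a first index $Q>N$ with $\mu_Q\le\mu_0$.

By (iii), $e'x^{N+1}=-\Lambda\sqrt{19/20}$, and $e'x^r$ never increases afterwards. Hence $\|x^Q\|^2\ge\frac{19}{20}G$, and
$$\sum_{r<Q}E_r\le A-G+\frac1M\Big(\|x^0\|^2-A+\frac G{20}\Big)\le B+\frac{\|x^0\|^2}M-\frac{19}{20}G.$$

*Completing the period.* Let $L$ be the least multiple of $p$ with $L\ge Q$. Add $L-Q$ new coordinates, each constrained to be nonnegative and each with initial value $-\mu_0/M$. This does not change $\mu_r$ for $r<Q$.

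At steps $Q,\dots,L-1$ select the new inequalities one at a time. The residual stays at most $\mu_0$, so these selections satisfy (3). Their total decrement is at most $p\mu_0^2/M^2\le B$.

Now $\mu_L\le\mu_0$, and $\varepsilon_r\ge\mu_0/M$ for all $r<L$. We have an excursion, and by Lemma 7 its total decrement is nonnegative. Therefore
$$\tfrac{19}{20}G\le2B+\|x^0\|^2/M. \tag{13}$$

By (ii) and comparison with an integral,
$$B\le\frac{15}{\nu M^2}\int_0^N(1+y/M)^{\tau-1}dy=\frac{30}{c}\,\Phi(N).$$
Next, $M^\tau\le M^{1/M}<3/2$, so (ii) gives $\|x^0\|^2\le45(1+N/M)^\tau$. Since $N>M$,
$$\Phi(N)\ge(1-2^{-\tau})(1+N/M)^\tau\ge\tfrac\tau2(1+N/M)^\tau.$$
Thus $\|x^0\|^2/M\le180\,\Phi(N)/(2-\nu)\le360\,\Phi(N)/c$. Substituting into (13) and using $\Phi(N)\le2\Phi(p)$, we obtain
$$G\le\frac{20}{19}\cdot\frac{840}{c}\,\Phi(p)<\frac{900}{c}\,\Phi(p).\qquad■$$

**Corollary 11** *The estimates (2) hold for all $p\ge2$, $0<\nu<2$ and $M\ge1$.*

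**Proof.** Let $\psi(y)=y(y+2)$ and $Y=(1+p/M)^{\tau/2}-1$. Then $\Phi(p)=\psi(Y)$ and $\Lambda(\Lambda-2)=\psi(\Lambda-2)$. The function $\psi$ increases on $[0,\infty)$. It satisfies $\psi(kY)\le k\psi(Y)$ for $0\le k\le1$, and the reverse inequality for $k\ge1$.

Hence Theorem 6 applies with $\Lambda=2+cY/30$, and Theorem 10 excludes $\Lambda>2+900Y/c$. ■

**Remark 12** *The experiments in [6] favour random parameters, and (2) gives one precise sense in which randomness helps. Suppose that, after each measurable selection of $t_r$, we draw independently $\lambda_r=\Lambda$ with probability $1/p$ and $\lambda_r=\nu$ otherwise. The mean of $\lambda_r(2-\lambda_r)$ is positive when $\Lambda(\Lambda-2)<(p-1)c$. Then [4, Theorem 3.2(v)] gives, almost surely, $\sum_r\varepsilon_r^2<\infty$. By (3) all cluster points are feasible, and the same theorem gives almost sure convergence to a point of $F$. So for fixed $\nu$ and $M$, random long steps of frequency $1/p$ can have order $p^{1/2}$, whereas periodic ones are limited to order $p^{(2-\nu)/(4M)}$.*

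## 5 The exact threshold for period two

**Theorem 13** *Let $M\ge1$. A schedule that alternates two values $0<\lambda\le\Lambda$, in either order, is $M$-admissible if and only if*
$$\Lambda\le\Lambda_2:=2+\frac{\lambda(2-\lambda)}{2M^2+2M\lambda+\lambda^2-\lambda}.$$
*If $\Lambda>\Lambda_2$, there is a periodic run of infeasible points for a finite system whose feasible set is a full-dimensional simplex.*

**Proof.** We may assume $\lambda_0=\lambda$, because a cycle can be started at any vertex and convergence does not depend on the first step.

If $\lambda\ge2$ and $\Lambda>2$, then $\Lambda>\Lambda_2$ and Corollary 8 applies. The case $\Lambda\le2$, in which $\Lambda\le\Lambda_2$, is covered at the end. Suppose therefore that $\lambda<2<\Lambda$.

Define $\xi>0$ and $R>M$ by
$$R=M+\lambda\xi,\qquad\Lambda R\,\xi=M-1+\lambda. \tag{14}$$
As $\Lambda$ increases, $\xi$ and $R$ decrease and $\Lambda R$ increases. Hence
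$$\Lambda(\Lambda-2)R^2=\Lambda R\,(\Lambda R-2R)$$
is strictly increasing for $\Lambda>2$. At $\Lambda=\Lambda_2$, substitution shows that
$$\xi=\frac{M-1+\lambda}{2M+\lambda}<1,\qquad\Lambda R=2M+\lambda,\qquad\Lambda(\Lambda-2)R^2=\lambda(2-\lambda).$$
Consequently,
$$\Lambda\le\Lambda_2\iff\Lambda(\Lambda-2)R^2\le\lambda(2-\lambda). \tag{15}$$

*Necessity.* Let $\Lambda>\Lambda_2$, so that $\xi<1$. Take unit vectors $a_0,a_1\in\mathbb R^2$ with $a_0'a_1=-\xi$, and consider the system $a_0'x\ge1$, $a_1'x\ge M$. Start at the origin and select the two inequalities in turn. By (14),
$$\mu_0=M,\qquad\varepsilon_0=1,\qquad\varepsilon_1=\mu_1=R,\qquad\mu_2=1-\lambda+\Lambda R\xi=M.$$
This is an excursion. Its total decrement is negative by (15), so Lemma 7 applies.

*Sufficiency.* Let $\Lambda\le\Lambda_2$, and consider an infinite run. Fix $k$, and write
$$A=\varepsilon_{2k},\qquad B=\varepsilon_{2k+1},\qquad C=\varepsilon_{2k+2},\qquad\chi=-a_{t_{2k}}'a_{t_{2k+1}}.$$
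Inequality $t_{2k+1}$ has violation at most $MA$ at $x^{2k}$, and inequality $t_{2k}$ has violation at most $MC$ at $x^{2k+2}$. That is,
$$B-\lambda A\chi\le MA,\qquad(1-\lambda)A+\Lambda B\chi\le MC.$$
Eliminating $\chi$ gives
$$\Lambda B^2\le M\Lambda AB+\lambda MAC+\lambda(\lambda-1)A^2.$$
Now use $2AB\le RA^2+B^2/R$ and $2AC\le A^2+C^2$, together with $\Lambda R(R-M)=\lambda(M-1+\lambda)$ from (14). We get
$$\Lambda(2-M/R)(B^2-R^2A^2)\le\lambda M(C^2-A^2).$$
By (15), it follows that
$$E_{2k}+E_{2k+1}\ge\theta\,(\varepsilon_{2k}^2-\varepsilon_{2k+2}^2),\qquad\theta=\frac{(\Lambda-2)\lambda M}{2-M/R}.$$
Here $0<\theta<1$, because $\Lambda-2\le1/(2M^2)$, $\lambda<2$ and $R>M$. Summing, we obtain for every $z\in F$
$$\sum_{r<2k}E_r\ge-\varepsilon_{2k}^2\ge-\|x^{2k}-z\|^2. \tag{16}$$
This also holds when $\Lambda\le2$, since all decrements are then nonnegative.

We conclude as in [6, Theorem 3]. Let $F$ contain a ball of centre $z$ and radius $\delta>0$. Summing (4) and using (16) gives
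$$2\delta\sum_{r<2k}\lambda_r\varepsilon_r\le\|x^0-z\|^2\qquad\text{for all }k.$$
The run has finite length, so it converges. Its limit is feasible because $\mu_r\le M\varepsilon_r\to0$. ■

**Example 14** *For $M=1$,*
$$\Lambda_2=\frac{16}7-\frac{(3\lambda-2)^2}{7(2+\lambda+\lambda^2)}.$$
*Orthogonal projections can thus be alternated with steps of parameter $9/4$, and with no longer ones. The largest parameter in any 1-admissible schedule of period two is $16/7$, paired with $2/3$. For the value $M=1000$ used in the experiments of [6], an $M$-admissible schedule of period two has no parameter above $2+5\cdot10^{-7}$.*

## 6 Conclusions

The restriction $\lambda_r\le2$ in [6] can be exceeded by periodic schedules without losing convergence, or linear convergence on full-dimensional systems. Estimate (2) gives the possible excess, uniformly in the period and the tolerance, up to factors depending on $\nu$. Within those factors, no periodic schedule bounded below by $\nu$ allows a longer step than the schedule $(\nu,\dots,\nu,\Lambda)$.

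These results concern guarantees valid in all dimensions. Our counterexamples use spaces whose dimension depends on the schedule, so the threshold in a fixed dimension may be larger. We have not shown that long steps reduce the number of iterations, and we have found the exact threshold only for period two.
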